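\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title{A Brunovsk\'y Normal Form for Backstepping PDE Design:\\
Identical Channels with Non-Local Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systems of $m$ identical one-dimensional PDEs, with one boundary input each, are classified up to feedback. The coupling may be any bounded operator for diffusion equations and any Hilbert--Schmidt operator for transport equations. Every such plant is equivalent to $m$ decoupled copies of the PDE, each posed in a Sobolev space of its own integer order, together with an uncontrollable ODE. These orders and the Jordan form of the ODE are a complete set of invariants. The Fredholm Kernel-PDE for the decoupled target is solvable exactly when the invariants are trivial, and the transformation is then unique and invertible. For one input this condition is the Hautus test; for two or more it is strictly stronger. For transport plants with polynomial data, the convex program of Ascencio, Astolfi and Parisini passes its stability test at some degree if and only if the invariants are trivial.
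\end{abstract}

\section{INTRODUCTION}

Backstepping stabilizes a boundary-controlled Partial Differential Equation (PDE) by mapping it, through an integral transformation and a feedback, to a target system of known behaviour \cite{KS}. For the standard strict-feedback plants, including coupled equations of equal diffusivity \cite{BPO}, a Volterra transformation does this whatever the size of the coefficients. In finite dimensions, the question of which systems can be mapped to one another was settled by Brunovsk\'y \cite{B}. The invariants are the controllability indices and, in the absence of controllability, a Jordan form \cite{GKS}.

A non-local term acting over the whole domain calls for a Fredholm transformation. It must then be decided (i) whether the Kernel-PDE has a solution and (ii) whether the transformation is invertible. Both points were established under smallness \cite{BK} or separability \cite{TBK} conditions. Ascencio, Astolfi and Parisini \cite{AAP} proposed to avoid such conditions by minimizing the residual of the Kernel-PDE over polynomial Kernels. They assumed well-posedness, which leaves open for which plants the program succeeds. For a scalar transport equation, Coron, Hu and Olive \cite{CHO} constructed the transformation under exact controllability at the minimal time. They conjectured that this property is equivalent to the Fattorini--Hautus test, which is known to characterize controllability in larger times \cite{DO}.

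A second line of work, begun by Coron and L\"u \cite{CL}, maps a system to a shifted copy of itself. There, several inputs are handled by assuming a decomposition into single-input blocks \cite{GHMXZ}, or by reducing to one input with a preliminary feedback \cite{K}. Controller forms are known for hyperbolic systems with one input \cite{R}, and generalized ones for hyperbolic PDE-ODE systems with several inputs \cite{EW}. These works do not classify non-locally coupled plants.

This article gives that classification for $m$ identical channels with one input each, without smallness, causality or controllability assumptions on the coupling. A channel is any diagonal single-input system satisfying \eqref{cauchy} below. The class contains the heat equation, with arbitrary bounded coupling, and the transport equation, with Hilbert--Schmidt coupling. The results are the following.
\begin{itemize}
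\item[(i)] A complete set of feedback invariants consists of $m$ integers $\kappa_i$, of either sign, and the Jordan form of an $r\times r$ matrix. The only constraint is $\sum_i\kappa_i+r=0$ (Theorem~\ref{main}).
\item[(ii)] Solvability of the Kernel-PDE, uniqueness for its homogeneous version, and existence of an invertible transformation are each equivalent to $\kappa=0$ (Theorem~\ref{kernel}). For $m\ge2$ there are plants which satisfy the Hautus test and have no Kernel.
\item[(iii)] A transport plant is exactly controllable at the minimal time if and only if $\kappa=0$. For $m=1$ this proves the conjecture of \cite{CHO}. If $r=0$ and $\kappa\neq0$, the largest index gives the blow-up rate of the control cost at that time (Proposition~\ref{cost}).
\item[(iv)] For transport plants with polynomial data, the program of \cite{AAP} passes its stability test at some degree if and only if $\kappa=0$ (Proposition~\ref{sos}).
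\end{itemize}
The proofs use Friedrichs' method of similar operators \cite{F}, the normalization $TB=B$ of Fredholm backstepping, whose link with Cauchy matrices is developed in \cite{GHMXZ}, and the holomorphic eigenvector argument of Cowen and Douglas \cite{CD}.

Section~\ref{prelim} sets up the framework and two lemmas. Section~\ref{normal} proves the classification. Sections~\ref{parab} and \ref{hyper} apply it to parabolic and hyperbolic plants. Section~\ref{examples} gives explicit examples, one of which shows that the channels cannot be taken arbitrary, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
Scalars are complex and matrices carry the Frobenius norm. $\Omega_L$ and $\Omega_U$ are the parts $y<x$ and $y>x$ of the unit square. For $k\in\mathbb Z$, $\HH^k(a,b)$ is the space of restrictions to $(a,b)$ of the Sobolev space $\HH^k(\mathbb R)$. Further, $\HH^k=\HH^k(0,1)$, and $\HH^k_o$ is the space of odd elements of $\HH^k(-1,1)$. The Hilbert--Schmidt (HS) norm is $\|\cdot\|_2$, and HS operators on $\LL$ are identified with their Kernels.

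\subsection{Feedback Equivalence}
A boundary control system is written $\dot z=\A z$, $\gamma z=U\in\C^m$. Here $\A$ is a closed operator on a Hilbert space, and \emph{no condition at the actuated boundary} is included in $\Dom\A$.

A \emph{morphism} $\A\to\A'$ is a bounded operator $T$ with $T\Dom\A\subset\Dom\A'$ and $T\A=\A'T$ on $\Dom\A$. A \emph{similarity} is an invertible morphism whose inverse is a morphism. A \emph{feedback equivalence} is a similarity with $\gamma'T=E\gamma+F$, where $E$ is an invertible matrix and $F$ is bounded on the state space. The following finite-dimensional result will be used.

\begin{theorem}[\cite{B,GKS}]\label{brun}
Let $M\in\C^{n\times n}$ and $B\in\C^{n\times m}$. There are invertible $S,E$ and a matrix $L$ such that $(S(M+BL)S^{-1},SBE^{-1})$ is the direct sum of $m$ controllable single-input pairs, of dimensions $k_i\ge0$, and of a block $J$ without input. The $i$-th pair can be any prescribed controllable pair of dimension $k_i$. The eigenvalues of $J$ are eigenvalues of $M$.
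\end{theorem}

\subsection{Channels and Couplings}
A \emph{channel} is a system $\dot z_n=\lambda_nz_n+b_nU$, $n\ge1$, on $\ell^2$, with distinct $\lambda_n$, such that
\begin{equation}\label{cauchy}
\inf_n|b_n|>0,\qquad
c_{jk}=\frac{b_k}{\lambda_j-\lambda_k}\ (j\ne k),\quad c_{jj}=0,\quad\text{is a bounded matrix on }\ell^2 .
\end{equation}
Let $\beta$ be the norm of this matrix. Its rows have $\ell^2$-norm at most $\beta$, so $|\lambda_n|\to\infty$ and $(b_n/(1+|\lambda_n|))\in\ell^2$. By Hilbert's inequality in the form of \cite{MV}, \eqref{cauchy} holds whenever the $\lambda_n$ are uniformly separated on a line and $|b_n|$ is bounded above and away from zero.

Extend the data to $n\le0$, with $b_n=1$ and all $\lambda_n$ distinct. For $\kappa\in\mathbb Z$ define $\D_\kappa$ on $\ell^2(\{n>-\kappa\})$ by
\[
(\D_\kappa z)_n=\lambda_nz_n+b_n\gamma z .
\]
Its domain consists of the $z$ for which some number $\gamma z$ puts the right-hand side in $\ell^2$. That number is unique because $b\notin\ell^2$. Thus $\D_\kappa$ is the channel with $\kappa$ modes added, or $|\kappa|$ modes deleted, and it is again a channel.

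Let $\A_0=\D_0\oplus\dots\oplus\D_0$ on $X=\ell^2(\mathbb N;\C^m)$, and let $\Pi_N$ be the projection on the first $N$ blocks $z_1,\dots,z_N\in\C^m$. The class $\mathcal I$ of \emph{couplings} consists of all bounded operators on $X$ if $\sum|b_n|^{-2}<\infty$, and of the HS operators otherwise. In both cases $\mathcal I$ is an ideal. It is contained in the Hilbert space $\mathcal S$ of block matrices $G=(G_{jk})$ with
\[
\|G\|_{\mathcal S}^2=\sum_{j,k}|g_{jk}|^2<\infty,\qquad g_{jk}=G_{jk}/b_j .
\]
A \emph{plant} is an operator $\A=\A_0+H$ with $H\in\mathcal I$ and input map $\gamma$.

\subsection{Technical Results}

\begin{lemma}\label{rigid}
\begin{itemize}
\item[(a)] For every $s\in\C$, $\D_\kappa-s$ is onto and has a one-dimensional kernel.
\item[(b)] Every morphism $\D_\kappa\to\D_\kappa$ is scalar. Hence every morphism $\A_0\to\A_0$ is a constant $m\times m$ matrix.
\item[(c)] Every morphism from $\D_\kappa$ to $\D_\nu$ with $\nu>\kappa$, or to a finite matrix $J$, is zero.
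\item[(d)] The part of $\D_\kappa$ in $\Dom\D_\kappa$, with the graph norm, is similar to $\D_{\kappa+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider $(\lambda_n-s)z_n+b_nU=y_n$. If $s$ is not one of the $\lambda_n$, then $U$ is free and determines $z$, and the kernel is spanned by $v(s)=(b_n/(s-\lambda_n))_n$. If $s=\lambda_j$, then $U=y_j/b_j$ and only $z_j$ is free.

(b) A morphism satisfies $Tv(s)=\varphi(s)v(s)$. The scalar function $\varphi$ is holomorphic off the $\lambda_n$ and bounded by $\|T\|$, so it is constant by Liouville's theorem. The residues of $v$ are nonzero multiples of the basis vectors, so $T=\varphi I$.

(c) Deleting modes is a morphism $\pi:\D_\nu\to\D_\kappa$ which is onto and not injective. For a morphism $T:\D_\kappa\to\D_\nu$, the scalar $T\pi$ is therefore zero, and $T=0$. For a morphism $T:\D_\kappa\to J$, let $q$ be the characteristic polynomial of $J$. Then $Tq(\D_\kappa)=0$, and $q(\D_\kappa)$ is onto by (a).

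(d) Put $\mu=\lambda_{-\kappa}$, $y=(\D_\kappa-\mu)z$ and $\Phi z=(b_{-\kappa}\gamma z,y)$. By the proof of (a), $\Phi$ is an isomorphism of $\Dom\D_\kappa$ onto $\ell^2(\{n\ge-\kappa\})$. Moreover $\Phi z\in\Dom\D_{\kappa+1}$ if and only if $y\in\Dom\D_\kappa$, that is, $z\in\Dom\D_\kappa^2$. In that case $\D_{\kappa+1}\Phi z=(b_{-\kappa}(\mu\gamma z+\gamma y),\D_\kappa y)=\Phi\D_\kappa z$.
\end{proof}

\begin{lemma}\label{gamma}
There is a bounded linear map $\Gamma$ from $\mathcal S$ to the HS operators with the following properties.
\begin{itemize}
\item[(a)] For $G\in\mathcal I$, $K=\Gamma G$ is the only compact operator which preserves $\Dom\A_0$ and satisfies $\A_0K-K\A_0=G$. The map $\gamma K$ is bounded on $X$.
\item[(b)] For $H\in\mathcal I$, the operator $\mathcal C_H:G\mapsto(\Gamma G)H$ is compact on $\mathcal S$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $K=\Gamma G$ by
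\[
K_{jk}=\frac{b_j(g_{jk}-g_{kk})}{\lambda_j-\lambda_k}=-c_{kj}(g_{jk}-g_{kk})\quad(j\neq k),\qquad
K_{jj}=-\sum_kc_{jk}g_{jk}+\sum_kc_{jk}g_{kk}.
\]
Each of the four terms has HS norm at most $\beta\|G\|_{\mathcal S}$. For the first three this follows from the bound on the rows of $(c_{jk})$, and for the last from \eqref{cauchy}.

(a) The series $\sum_kK_{jk}b_k$ converges absolutely, and its sum is zero by the choice of $K_{jj}$. Hence $(K\A_0z)_j=\sum_kK_{jk}\lambda_kz_k$ for $z\in\Dom\A_0$, and
\[
\lambda_j(Kz)_j-(K\A_0z)_j=\sum_kb_j(g_{jk}-g_{kk})z_k=(Gz)_j-b_j\sum_kg_{kk}z_k .
\]
Thus $Kz\in\Dom\A_0$, $\gamma Kz=\sum_kg_{kk}z_k$, and the commutator equals $G$. Two compact solutions differ by a compact morphism of $\A_0$, which is zero by Lemma~\ref{rigid}(b).

(b) For $n>k$, the entries $j>n$ of column $k$ of $K$ have total norm at most $2\|G\|_{\mathcal S}(\sum_{j>n}|c_{kj}|^2)^{1/2}$. For $n>j$, the entries $k>n$ of row $j$ have total norm at most $2\|G\|_{\mathcal S}|b_j|\sup_{k>n}|\lambda_j-\lambda_k|^{-1}$. Therefore $G\mapsto(\Gamma G)\Pi_N$ and $G\mapsto\Pi_N\Gamma G$ are compact maps into the HS operators. If $H$ is HS, then $\mathcal C_H$ is the norm limit of $G\mapsto(\Gamma G)\Pi_NH$. Otherwise $|b_n|\to\infty$, and $\mathcal C_H$ is the norm limit of $G\mapsto\Pi_N(\Gamma G)H$.
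\end{proof}

For $G\in\mathcal I$, the residual of the transformation $T=I-\Gamma G$ is therefore
\begin{equation}\label{residual}
T(\A_0+H)-\A_0T=(I-\mathcal C_H)G+H .
\end{equation}

\section{The Normal Form and the Kernel Equation}\label{normal}

\subsection{Classification}

\begin{theorem}\label{main}
Fix a channel satisfying \eqref{cauchy} and $m\geq1$.
\begin{itemize}
\item[(i)] Every plant $\A_0+H$, $H\in\mathcal I$, is feedback equivalent to
\begin{equation}\label{nf}
\D_{\kappa_1}\oplus\dots\oplus\D_{\kappa_m}\oplus J,\qquad
\kappa_1\ge\dots\ge\kappa_m,\qquad \sum_i\kappa_i+r=0,
\end{equation}
where $J$ is an $r\times r$ block without input.
\item[(ii)] The indices $\kappa_i$ and the Jordan form of $J$ are invariant under similarity. Hence two plants are feedback equivalent if and only if these data agree.
\item[(iii)] Every form \eqref{nf} arises from a coupling of finite rank.
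\item[(iv)] Every similarity between two plants has the form $E+\Gamma G$, with $E$ an invertible matrix and $G\in\mathcal I$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) \emph{Step 1: a residual of finite rank.} Left multiplication by $I-\Pi_N$ tends strongly to zero on $\mathcal S$. Since $\mathcal C_H$ is compact, $(I-\Pi_N)\mathcal C_H\to0$ in norm. For large $N$ the equation
\[
G=(I-\Pi_N)(\mathcal C_HG-H)
\]
thus has a solution, and $\|G\|_{\mathcal S}\to0$ as $N\to\infty$. The equation itself shows that $G\in\mathcal I$.

Fix $N$ such that $K=\Gamma G$ has norm less than one. On $\Dom\A_0$, normed by $\|z\|+\eta\|\A_0z\|$, the norm of $K$ is at most $\|K\|+\eta\|G\|$, which is less than one for small $\eta$. So $T=I-K$ is invertible both on $X$ and on $\Dom\A_0$. By \eqref{residual} and Lemma~\ref{gamma}(a), it is a feedback equivalence from $\A_0+H$ to $\A_0+\Pi_NTHT^{-1}$. The new system reads
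\[
\dot\xi=M\xi+\sum_{n>N}C_n\zeta_n+B_0U,\qquad
\dot\zeta_n=\lambda_n\zeta_n+b_nU\quad(n>N),
\]
with $\xi\in\C^{mN}$ and $(C_n)\in\ell^2$.

\emph{Step 2: separation of the tail.} Moving further blocks $\zeta_n$ into $\xi$ keeps this form. The enlarged $M$ is block triangular, and its only new eigenvalues are the $\lambda_n$ that were moved. It may therefore be assumed that no $\lambda_n$ with $n>N$ is an eigenvalue of $M$.

Put $Y_n=(M-\lambda_n)^{-1}C_n$, so that $\sum|b_n||Y_n|<\infty$. Replacing $\xi$ by $\xi+\sum Y_n\zeta_n$ gives
\begin{equation}\label{parallel}
\dot\xi=M\xi+BU,\qquad \dot\zeta_n=\lambda_n\zeta_n+b_nU\quad(n>N),
\end{equation}
with $B=B_0+\sum b_nY_n$. Here and in Step 3 a dot stands for the action of the operator. The changes of variables are bounded with bounded inverses and all series converge absolutely, so they map graph onto graph.

\emph{Step 3: lifting a finite-dimensional feedback.} Apply Theorem~\ref{brun} to $(M,B)$, prescribing for the $i$-th pair the modes $(\lambda_n,b_n)$, $N-k_i<n\le N$. Then no $\lambda_n$ with $n>N$ is an eigenvalue of $M_L=M+BL$. Set $V=U-L\xi$ and $\chi_n=\zeta_n+b_nL(\lambda_n-M_L)^{-1}\xi$. Then
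\[
\dot\xi=M_L\xi+BV,\qquad \dot\chi_n=\lambda_n\chi_n+b_nW_nV,\qquad W_n=I+L(\lambda_n-M_L)^{-1}B .
\]
Now $W_n\to I$ and $\det W_n=\det(\lambda_n-M)/\det(\lambda_n-M_L)\ne0$. Hence $W_n$ and $W_n^{-1}$ are bounded uniformly in $n$. In the variables $S\xi$ and $EW_n^{-1}\chi_n$, with input $EV$, the system is \eqref{nf} with
\begin{equation}\label{shift}
\kappa_i=k_i-N,
\end{equation}
up to the order of the channels. The sum rule follows from $\sum k_i+r=mN$.

(ii) Let $T$ be a similarity between two forms \eqref{nf}. Its block entries are morphisms. By Lemma~\ref{rigid}(c), for every $\nu$ both $T$ and $T^{-1}$ map the sum of the channels with $\kappa_i\le\nu$ into the corresponding sum. These two sums are thus similar, and by Lemma~\ref{rigid}(a) they contain equally many channels. So the indices agree. Taking $\nu$ large, $T$ induces a similarity between the blocks $J$.

(iii) Choose $N$ with all $N+\kappa_i\ge1$. Then \eqref{nf} has the form \eqref{parallel}, with $\xi\in\C^{mN}$ and $B$ of rank $m$. A change of basis in $\C^{mN}$ turns $B$ into the column of blocks $b_1I,\dots,b_NI$. The result is $\A_0+H$ with $H=\Pi_NH\Pi_N$.

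(iv) If $T$ is a similarity $\A_0+H\to\A_0+H'$, then $\A_0T-T\A_0=G:=TH-H'T\in\mathcal I$. So $T-\Gamma G$ is a morphism of $\A_0$, that is, a matrix $E$. It is invertible because $T$ is invertible and $T-E$ is compact.
\end{proof}

By \eqref{nf}, $\A-s$ has closed range, and it is onto for all $s$ exactly when $r=0$. So $r=0$ is the \emph{Hautus test}: $\A^*$ has no eigenvector. A plant is called \emph{balanced} if $\kappa=0$, which forces $r=0$. By the sum rule, a plant which is not balanced has a negative index.

\subsection{Solvability and Invertibility}

\begin{theorem}\label{kernel}
For a plant $\A=\A_0+H$ the following are equivalent:
\begin{itemize}
\item[(a)] $\A$ is balanced;
\item[(b)] the Kernel equation is solvable: $I-K$ is a morphism $\A\to\A_0$ for some compact $K$;
\item[(c)] the only compact morphism $\A\to\A_0$ is zero;
\item[(d)] $I-\mathcal C_H$ is invertible on $\mathcal S$.
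\end{itemize}
In that case $K$ is unique and HS, $\gamma K$ is bounded, and $I-K$ is a feedback equivalence. The conditions are equivalent to the Hautus test if $m=1$, and are strictly stronger if $m\ge2$.
\end{theorem}

\begin{proof}
Assume (a), and let $T_0:\A\to\A_0$ be a similarity. By Lemma~\ref{rigid}(b), every morphism $\A\to\A_0$ is $ET_0$ for a matrix $E$. This is compact only for $E=0$, which gives (c).

Assume (c). If $G=\mathcal C_HG$, then $G$ is HS and $K=\Gamma G$ satisfies $\A_0K=K\A$. So $K=0$ and $G=0$. The Fredholm alternative gives (d).

Assume (d), and put $G=-(I-\mathcal C_H)^{-1}H$. Then $G=\mathcal C_HG-H\in\mathcal I$, and \eqref{residual} gives (b) with $K=\Gamma G$.

Assume (b). By Lemma~\ref{rigid}(c), $I-K$ vanishes on every channel of \eqref{nf} with negative index. Its kernel is finite-dimensional, so there is no such channel, which gives (a).

Uniqueness follows from (c), so $K=\Gamma G$. In $I-K=ET_0$ the matrix $E$ is invertible, again because the kernel is finite-dimensional. For $m=1$ the sum rule reads $\kappa_1=-r$. For $m\ge2$, Theorem~\ref{main}(iii) provides a plant with $\kappa=(1,0,\dots,0,-1)$ and $r=0$.
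\end{proof}

Since $\mathcal C_{\theta H}=\theta\,\mathcal C_H$, the plant $\A_0+\theta H$ is balanced for all $\theta$ outside a set with no finite accumulation point.

\section{Parabolic PIDE and the Fredholm Operator}\label{parab}

\subsection{Problem Setting}
For $u(x,t)\in\C^m$ and $\epsilon>0$, consider
\begin{equation}\label{heat}
u_t=\epsilon u_{xx}+\Lambda(x)u+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(0,t)=0,\quad u(1,t)=U(t),
\end{equation}
with $\Lambda$ bounded and $h\in\LL$. Any other bounded coupling is allowed as well. The design goal is a transformation
\begin{equation}\label{fred}
w(x,t)=u(x,t)-\int_0^1k(x,y)u(y,t)\,dy,\qquad k\in\LL,
\end{equation}
which is a morphism from \eqref{heat} to the target
\begin{equation}\label{target}
w_t=\epsilon w_{xx}-c(x)w,\qquad w(0,t)=0,
\end{equation}
where $c$ is real, scalar and bounded. The feedback then imposes $w(1,t)=0$.

In the basis $\sqrt2\sin n\pi x$, the operator $\epsilon\partial_x^2$ on $\{u\in\HH^2:u(0)=0\}$ is $\D_0$, with $\gamma u=u(1)$ and
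\[
\lambda_n=-\epsilon\pi^2n^2,\qquad b_n=(-1)^{n+1}\sqrt2\,\epsilon\pi n,\qquad
c_{jk}=\frac{(-1)^k}{\sqrt2\,\pi}\Big(\frac1{j-k}-\frac1{j+k}\Big).
\]
The domains are identified by subtracting $x\,\gamma u$ from $u$. Hilbert's inequalities give \eqref{cauchy}, and $\sum|b_n|^{-2}<\infty$. So \eqref{heat} is a plant.

\subsection{Normal Form and Attainable Targets}

\begin{proposition}\label{heatprop}
\begin{itemize}
\item[(i)] System \eqref{heat} is similar to $\partial_tw_i=\epsilon\partial_x^2w_i$, $\dot\xi=J\xi$, on $\HH_o^{2\kappa_1}\times\dots\times\HH_o^{2\kappa_m}\times\C^r$.
\item[(ii)] A transformation \eqref{fred} to \eqref{target} exists if and only if \eqref{heat} is balanced. It is then unique and invertible, and $w(1,t)=0$ is an $\LL$-bounded feedback.
\item[(iii)] If $r=0$ and $\kappa\ne0$, then no linear boundary feedback, bounded or not, makes the closed loop similar to \eqref{target} with $w(1,t)=0$.
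\item[(iv)] Let $r=0$, and let $c_1,\dots,c_m$ be constants such that the numbers $\lambda_n-c_i$, $n\geq1$, are pairwise distinct. Then a bounded feedback makes the closed loop similar to $\partial_tw_i=\epsilon\partial_x^2w_i-c_iw_i$, $w_i(0,t)=w_i(1,t)=0$, on $\LL(0,1)^m$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Use odd extensions. For $\kappa\ge0$, iterate Lemma~\ref{rigid}(d), noting that $\Dom\D_0^\kappa=\HH_o^{2\kappa}$. For $\kappa<0$, the operator $\prod_{n=1}^{|\kappa|}(\epsilon\partial_x^2-\lambda_n)$ maps $\HH_o^0$ onto $\HH_o^{2\kappa}$ and $\HH_o^2$ onto $\HH_o^{2\kappa+2}$. Its kernel is the span of the first $|\kappa|$ modes, so it induces the required similarity of $\D_\kappa$.

(ii) The scalar operator $\D'=\D_0-c(x)$ satisfies the Hautus test, since $(\D'-s)w=y$ can be integrated from $x=0$. By Theorem~\ref{kernel}, an invertible transformation of the form \eqref{fred} maps \eqref{target} to $\A_0$. Compose with it and apply Theorem~\ref{kernel} to \eqref{heat}.

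(iii) Here $\kappa_1\ge1$, so there is a morphism of $\A$ onto $\D_1$. By Lemma~\ref{rigid}(d) and the proof of (ii), $\D_1$ is similar to the part of $\D'$ in $\HH_o^2$. Let $\mu$ be a Dirichlet eigenvalue of $\D'$. An eigenvector of $\A$ for $\mu$ is mapped to a solution of $\D'w=\mu w$, and every such solution has $w(1)=0$. This is a nontrivial closed condition in $\HH_o^2$, so these eigenvectors do not span a dense subspace. A closed loop is a restriction of $\A$, and if it were similar to the target they would.

(iv) By Theorem~\ref{kernel} for the single channel $\D_{\kappa_i}$, that channel is feedback equivalent to $\D_{\kappa_i}-c_i$. Fix $N$ with all $N+\kappa_i\geq1$. Step 3 of Theorem~\ref{main}, with $m=1$, moves the first $N+\kappa_i$ eigenvalues of $\D_{\kappa_i}-c_i$ to any distinct numbers outside its tail. As $\sum(N+\kappa_i)=mN$, the numbers $\lambda_n-c_j$, $1\le n\le N$, $1\le j\le m$, can be distributed among the channels. Setting the new inputs to zero leaves the diagonal operator of the stated target.
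\end{proof}

In particular, for a scalar plant the Kernel exists if and only if, for every $s\in\C$, the problem
\[
\epsilon\varphi''+\Lambda\varphi+\int_0^1h(y,\cdot)\varphi(y)\,dy=s\varphi,\qquad \varphi(0)=\varphi(1)=\varphi'(1)=0,
\]
has only the zero solution. For real data the Kernel is real, by uniqueness.

\section{Hyperbolic PIDE and the Fredholm Operator}\label{hyper}

\subsection{Problem Setting}
Consider the vector version of the plant of \cite{BK,AAP},
\begin{equation}\label{transport}
u_t=\A u:=u_x+f(x)u(0,t)+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(1,t)=U(t),
\end{equation}
with $m\times m$ matrices $f,h\in\LL$ and $\Dom\A=\HH^1$. The integral operator is denoted by $H$, and the target is $w_t=w_x$.

In the basis $e^{2\pi inx}$, $n\in\mathbb Z$, suitably enumerated, $\partial_x$ on $\HH^1$ is a channel with eigenvalues $2\pi in$, $b_n=1$ and $\gamma u=u(1)-u(0)$. So $\mathcal S=\mathcal I$ is the HS class. The convolution $\V_au=\int_0^xa(x-y)u(y)\,dy$ satisfies $(\V_au)'=\V_au'+a\,u(0)$. Hence the Volterra transformation $S=(I-\V_f)^{-1}$ is a similarity from $\A$ to $\partial_x+H'$, where $H'=SHS^{-1}$. The invariants of \eqref{transport} are by definition those of $\partial_x+H'$.

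Let $K$ have a Kernel $k$ equal to polynomials $P$ on $\Omega_L$ and $Q$ on $\Omega_U$. Integration by parts gives
\begin{equation}\label{parts}
(Ku)'-Ku'=\int_0^1(k_x+k_y)u\,dy+P(x,0)u(0)-Q(x,1)u(1).
\end{equation}
By the uniqueness in Lemma~\ref{gamma}(a), first for polynomial $g$ and then by continuity,
\begin{equation}\label{char}
(\Gamma g)(x,y)=\int_0^yg(x-s,y-s)\,ds\ \text{ on }\Omega_L,\qquad
(\Gamma g)(x,y)=-\int_0^{1-y}g(x+s,y+s)\,ds\ \text{ on }\Omega_U .
\end{equation}
In particular $\|\Gamma g\|_2\le\|g\|_2$ and $(\Gamma g)(1,\cdot)\in\LL$.

\subsection{Normal Form and Cost of Control}

\begin{proposition}\label{transprop}
System \eqref{transport} is similar to $\partial_tw_i=\partial_xw_i$, $\dot\xi=J\xi$, on $\HH^{\kappa_1}\times\dots\times\HH^{\kappa_m}\times\C^r$. Two such systems, with input $u(1,t)$, are feedback equivalent if and only if their invariants agree. A transformation \eqref{fred} to $w_t=w_x$ exists if and only if the plant is balanced, and it is then unique and invertible.
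\end{proposition}

\begin{proof}
The first claim is proved as Proposition~\ref{heatprop}(i), with $\partial_x$ in place of $\epsilon\partial_x^2$. By Theorem~\ref{main}(iv), a similarity between two plants is $\tilde S^{-1}(E+\Gamma G)S$. Each factor is an invertible matrix plus an integral operator whose trace at $x=1$ is bounded on $\LL$. This gives the second claim. The third is Theorem~\ref{kernel}.
\end{proof}

A \emph{trajectory} is a continuous state-valued function with $u(t)-u(0)=\A\int_0^tu$. Similarities preserve trajectories, and those of \eqref{transport} are the usual solutions with $\LL$ inputs. Let $C(\tau)\in[0,\infty]$ be the least constant such that every $u^1\in\LL$ can be reached from zero in time $\tau$ with $\|U\|_{\LL(0,\tau)}\le C(\tau)\|u^1\|$. The next result is a counterpart of Seidman's theorem on fast controls for ODEs \cite{S}.

\begin{proposition}\label{cost}
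For \eqref{transport}, $C(1)<\infty$ if and only if the plant is balanced. If $r=0$ and $\kappa\neq0$, there are $c_-,c_+>0$ such that
\[
c_-\,\eta^{1/2-\kappa_1}\le C(1+\eta)\le c_+\,\eta^{1/2-\kappa_1},\qquad 0<\eta\le1 .
\]
\end{proposition}

\begin{proof}
For a trajectory from zero, $v=Su$ satisfies
\[
v(x,t)=V(x+t-1)+\int_0^t(H'v(s))(x+t-s)\,ds,
\]
where functions are extended by zero and $V-U$ is a bounded functional of the state. Gronwall's lemma, and this formula at $t=1$ and $t=\tau$, show that $\|U\|_{\LL(0,\tau)}$ and $\max_{t\le\tau}\|u(t)\|$ are comparable, uniformly for $1\le\tau\le2$. So it suffices to estimate the latter quantity in the form of Proposition~\ref{transprop}.

If $r>0$, then $\xi$ cannot be moved and $C(\tau)=\infty$. The trajectories of a channel $\HH^\nu$ are $\phi(x+t)$ with $\phi\in\HH^\nu(0,1+\tau)$. Steering zero to $w^1$ in time $\tau=1+\eta$ means that $\phi=0$ on $(0,1)$ and $\phi=w^1(\cdot-\tau)$ on $(\tau,\tau+1)$.

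For $\nu\le0$, write $w^1$ as the $|\nu|$-th derivative of an $\LL$ function. Translate that function by $\tau$, extend it by zero and differentiate. The cost is bounded for all $0\le\eta\le1$.

For $\nu\ge1$, Taylor's formula gives $|w^1(0)|\le\eta^{\nu-1/2}\|\phi^{(\nu)}\|_{\LL(1,\tau)}$. With $w^1\equiv1$ this excludes $\eta=0$ and proves the lower bound. For the upper bound, fill the gap $(1,\tau)$ with the Taylor polynomial of degree $\nu-1$ of $w^1(\cdot-\tau)$ at $\tau$, multiplied by $\psi((\cdot-1)/\eta)$. Here $\psi$ is smooth, equal to $0$ near $0$ and to $1$ near $1$. The norm of this piece in $\HH^\nu(1,\tau)$ is $O(\eta^{1/2-\nu}\|w^1\|_{\HH^\nu})$.

Finally, $r=0$ and $\kappa\ne0$ imply $\kappa_1\geq1$, and the first channel dominates.
\end{proof}

\subsection{The Convex Optimization Problem}
For a piecewise polynomial Kernel and $T=I-K$, identity \eqref{parts} gives
\[
T\A u-(Tu)'=\delta_0\,u(0)-\delta_3\,u(1)+\Delta u,
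\]
with residuals $\delta_0=f+P(\cdot,0)-Kf$, $\delta_3=Q(\cdot,1)$ and $\Delta=k_x+k_y+H-KH$. Call $K$ \emph{feasible} if $\delta_0=\delta_3=0$. With $\|g\|_*=\|g\|_{\LL(\Omega_L)}+\|g\|_{\LL(\Omega_U)}$, the program\footnote{For scalar real polynomial data this is exactly the semidefinite program of \cite{AAP}. In its notation, the constraints imply $\gamma_i\geq\|\delta_i\|_{\LL}$. Equality is attained with zero multipliers $s_j$ and $T_i=2\gamma_i-\delta_i^2/\gamma_i$, or $T_i=0$ if $\delta_i=0$.} and the stability test of \cite[Section IV-B]{AAP} are
\begin{gather}
\rho_d=\min\{\|\Delta\|_*:\ K\text{ feasible},\ \deg P,\deg Q\le d\},\label{prog}\\
T\text{ is invertible and }\ \|\Delta\|_*\,(1+\|T^{-1}-I\|_*)\le e^{-1}.\label{test}
\end{gather}

\begin{proposition}\label{sos}
Let $f$ be polynomial and $h\in\LL$.
\begin{itemize}
\item[(i)] If \eqref{transport} is balanced, then $\rho_d\to0$. Every minimizer of \eqref{prog} lies within $O(\rho_d)$ of the exact Kernel in $\LL$, and satisfies \eqref{test} once $d$ is large.
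\item[(ii)] Otherwise $\inf_d\rho_d>0$, and no feasible Kernel of any degree satisfies \eqref{test}.
\end{itemize}
\end{proposition}

\begin{proof}
For feasible $K$, the operator $I-TS^{-1}$ is HS, preserves $\HH^1$, and has an HS commutator $G$ with $\partial_x$. By Lemma~\ref{gamma}(a) and \eqref{residual},
\begin{equation}\label{affine}
TS^{-1}=I-\Gamma G,\qquad \Delta S^{-1}=(I-\mathcal C_{H'})G+H' .
\end{equation}

(ii) The range of $I-\mathcal C_{H'}$ is closed. If $\inf\rho_d=0$, it therefore contains $-H'$, and the plant is balanced by Theorem~\ref{kernel}(b). Suppose next that \eqref{test} holds. As $K$ maps $\LL$ into $\HH^1$, $T$ is a similarity from $\A$ to $\partial_x+H''$, where $H''=\Delta T^{-1}$ has norm at most $e^{-1}$. By \eqref{char}, $\|\mathcal C_{H''}\|<1$, and the plant is balanced by Theorem~\ref{kernel}(d).

(i) Let $T^\star=I-K^\star$ be the exact transformation. By \eqref{affine} and Theorem~\ref{kernel}(d), $\|K-K^\star\|_2=O(\|\Delta\|_2)$. Since $T^\star$ is invertible, it only remains to show that $\rho_d\to0$.

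Put $a=-T^\star f\in\HH^1$ and $g=-T^\star H$. The relation $T^\star\A=\partial_xT^\star$ says that $K^\star-\V_a$ has commutator $g$ with $\partial_x$. So $K^\star=\Gamma g+\V_a$. Take polynomials $g_n\to g$ in $\LL$ and $a_n\to a$ in $\HH^1$, and set $K_n=\Gamma g_n+\V_{a_n}$. By \eqref{char}, $K_n$ is piecewise polynomial, with $\delta_3=0$ and $\|\Delta\|_2\to0$. Its residual $\delta_0$ is the polynomial $e_n=f+a_n-K_nf$, which tends to zero in $\HH^1$ by \eqref{parts}.

Choose a scalar polynomial $\psi$ with $\psi(0)=1$, $\psi(1)=0$ and $\int_0^1\psi f=0$. A combination of two consecutive shifted Legendre polynomials of high degree will do. Subtracting $e_n(x)\psi(y)$ from $K_n$ makes it feasible and changes $\Delta$ by $O(\|e_n\|_{\HH^1})$. Hence $\rho_d\to0$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Parabolic PIDE with indices $(1,-1)$}
With the boundary conditions of \eqref{heat} and $\theta>0$, consider
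\begin{align*}
\partial_tu_1&=\partial_x^2u_1+2\theta\sin(\pi x)\int_0^1\sin(\pi y)\,u_2\,dy,\\
\partial_tu_2&=\partial_x^2u_2-2\theta\sin(2\pi x)\int_0^1\sin(2\pi y)\,u_1\,dy .
\end{align*}
This is already of the form \eqref{parallel}, with $N=2$ and $M=M_1\oplus M_2$. The pair $(M,B)$ is controllable, because $M_1$ and $M_2$ have disjoint spectra. Moreover
\[
\operatorname{rank}[B,MB]=2+\operatorname{rank}(M_1-M_2),\qquad
M_1-M_2=\begin{pmatrix}3\pi^2&\theta\\ \theta&3\pi^2\end{pmatrix}.
\]
So $(k_1,k_2)=(2,2)$, except at $\theta=3\pi^2$, where $(k_1,k_2)=(3,1)$. There $\kappa=(1,-1)$ by \eqref{shift}, and Proposition~\ref{heatprop}(iii) applies.

\subsection{Hyperbolic PIDE on which the program fails}
A \emph{loop} of duration $\tau$ is a trajectory which vanishes at $t=0$ and $t=\tau$. In the channel $\HH^\nu$, loops of duration one correspond to the $\phi\in\HH^\nu(0,2)$ supported at the point $1$. For \eqref{transport} they thus form a space of dimension $\sum_i\max(0,-\kappa_i)$. For real $\theta$ and $p(y)=6y^2-6y+1$, consider
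\[
\partial_tu_1=\partial_xu_1+\int_0^1u_2\,dy,\qquad
\partial_tu_2=\partial_xu_2-\theta\int_0^1p\,u_1\,dy .
\]

An eigenvector of $\A^*$ vanishes at both ends and satisfies $-\varphi_1'-\theta p\int\varphi_2=s\varphi_1$ and $-\varphi_2'+\int\varphi_1=s\varphi_2$. Integration gives $s\int\varphi_1=0$ and $\int\varphi_1=s\int\varphi_2$. Hence $\int\varphi_1=0$, then $\varphi_2=0$, then $\varphi_1=0$. So $r=0$ for every $\theta$.

The coupling does not depend on $x$, so a loop of duration one has the form $u=a\mathbf 1_{x+t>1}+q(t)$, with $q(0)=0$ and $q(1)=-a$. The equations give $q_2=-\theta a_1t^2(1-t)^2/2$ and $\dot q_1=q_2+ta_2$. The end conditions become $a_2=0$ and $(\theta-60)a_1=0$. The plant is therefore balanced for $\theta\ne60$, and has $\kappa=(1,-1)$ for $\theta=60$.

At $\theta=60$ the plant is exactly controllable in every time $1+\eta$, with cost of order $\eta^{-1/2}$ as $\eta\to0$, yet it has no Kernel. The failure of \eqref{prog} can be checked directly on the loop
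\[
u_1=\mathbf 1_{x+t>1}-10t^3+15t^4-6t^5,\qquad u_2=-30t^2(1-t)^2,\qquad \int_0^1\|u(t)\|^2dt=\frac{53}{33}.
\]
For feasible $K$, the function $w=Tu$ solves $w_t=w_x+\Delta u$, vanishes at $t=0$ and $t=1$, and has the same unit jump as $u$ across $x+t=1$. Integrating along both sides of that line gives
\[
1=\Big|\int_0^1(\Delta u(t))(1-t)\,dt\Big|\le\|\Delta\|_2\sqrt{53/33}.
\]
Hence $\rho_d\ge\sqrt{33/53}>0.78$ for all $d$, whereas \eqref{test} requires $\rho_d\le e^{-1}$.

\subsection{Unequal channels}
Let $L>1$, $0<a<(L-1)/2$ and $\theta\ne0$. With inputs at the right-hand ends, consider
\[
u_t=u_x\ \text{ on }(0,1),\qquad v_t=v_x+\theta\,\mathbf 1_{x>a}\,u(0,t)\ \text{ on }(0,L).
\]
The Hautus test holds, since the resolvent equation can be integrated from $x=0$. In a loop of duration $\tau<L$ one has $u=\phi(x+t)$, with $\phi$ supported in $[1,\tau]$. Put $\Phi(\sigma)=\int_0^\sigma\phi$. Then $v(x,\tau)=\theta\Phi(x+\tau-a)$ for $x<L-\tau$, and exactly one choice of the second input cancels $v(x,\tau)$ for $x>L-\tau$.

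So a nonzero loop exists if and only if $\Phi$ vanishes on $(\tau-a,L-a)$ for some $\phi\ne0$. This happens exactly when $\tau>1+a$. Thus $a$ is a similarity invariant, and unequal channels have a continuum of classes, even for arbitrarily small couplings.

\section{Conclusions}\label{concl}
For identical channels with one input each and a coupling in $\mathcal I$, feedback removes everything except $m$ integers and a Jordan form. These data decide both the solvability of the Kernel-PDE and the invertibility of the Fredholm transformation. For transport plants they also decide controllability at the minimal time and, with polynomial data, the outcome of the convex program of \cite{AAP}. Under-actuated plants and unequal channels are not covered. For unequal channels, the last example shows that countably many normal forms do not suffice.

\end{document}
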